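\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\Lap}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\mean}{\mathsf m}
\newcommand{\smean}{\overline{\mathsf m}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[Tangent spaces from noise-dominated neighborhoods]{Tangent Spaces from Noise-Dominated Neighborhoods: Consistency of Laplacian Eigenvector Gradient Orthogonalization with a Bounded Number of Neighbors}
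\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the noise around a data manifold is much larger than the spacing of the sample, the $k$ nearest neighbors of a point form an isotropic cloud, and local PCA returns a uniformly random plane. Kohli, Robertson, Mishne and Cloninger proposed to estimate tangent spaces from the gradients of graph Laplacian eigenvectors instead (LEGO), and observed that about a dozen neighbors suffice. We prove that LEGO is consistent with a fixed number of neighbors, for bounded noise whose amplitude tends to zero arbitrarily slowly. The noise may be heteroskedastic, anisotropic and uncentered. The mechanism is not the expected one. When noise dominates, the local gradients of the eigenvectors do not become tangent, and no rotation-equivariant rule that sees the whole graph and the positions of boundedly many neighbors is consistent. The gradients do converge weakly to a positive multiple of the gradients on the manifold, and the low-pass step of LEGO extracts this weak limit. We also identify the limit of the noisy graph spectrum for every ratio of noise to neighborhood radius. For $n$ points near a $d$-dimensional manifold, the limiting operator changes when the noise amplitude crosses $n^{-1/d}$.
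\end{abstract}

\maketitle

\section{Introduction}

Many methods for manifold learning, denoising and boundary detection begin by estimating a tangent space at each data point. The usual tool is local principal component analysis (LPCA), whose accuracy depends on matching the neighborhood size to the noise and the curvature \cite{KM}. If the neighborhoods grow with the sample and are wider than the noise, local fits are consistent and have known rates \cite{AL,AS}. In practice the number $k$ of neighbors is often a small constant. If $n$ points are spread over a tube of width $\eps\gg n^{-1/d}$ around a $d$-dimensional manifold, such a neighborhood is a tiny ball in the interior of the tube, and its shape says nothing about the manifold.

Kohli, Robertson, Mishne and Cloninger \cite{KRMC} proposed to keep the neighborhoods small and draw the missing information from the global structure of the data. Their algorithm, Laplacian Eigenvector Gradient Orthogonalization (LEGO), fits a gradient to each low eigenvector of a graph Laplacian on each neighborhood. It projects these gradient fields onto the low eigenvectors and returns their leading singular directions. With $9$ or $14$ neighbors it performs much better than LPCA in their experiments. Their geometric analysis concerns the Neumann eigenfunctions of the tube. It reaches the algorithm through an assumption, left open in \cite[Section~3.3]{KRMC}, that the eigenvectors are nearly affine on each neighborhood with nearly tangent slope. Whether LEGO actually recovers tangent spaces from small, noisy neighborhoods has therefore remained unknown.

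The convergence theory of graph Laplacians does not settle this question. The results of \cite{CGT} for nearest neighbor graphs concern clean data and $k\to\infty$. Armstrong and Venkatraman \cite{AV1,AV2} reach bounded average degree, for fixed-radius graphs on a homogeneous Poisson cloud in a Euclidean domain. In fixed ambient dimension, the results known to us that compare a noisy graph with an operator on the manifold require the noise to be small relative to the neighborhood radius, or denoise the data first \cite{GTSY,Divol,AA}. Kokot, Murad and Meil\u a \cite{KMM} study the effect of noise on the continuum Laplacian. In the regime of interest here the degree is bounded and the noise is arbitrarily many edge lengths wide.

\subsection{Our contributions}
We fix a sufficiently large $k$ and let $n\to\infty$ and $\eps\to0$, with no relation imposed between the two.

$\bullet$\ Consistency: The mean angle between the output of LEGO and the true tangent spaces tends to zero (Theorem~\ref{thm:lego}). We make no assumption on the eigenvectors and no symmetry assumption on the noise. The key fact is that the least-squares gradient of an eigenvector converges \emph{weakly} to a positive multiple of the gradient of an eigenfunction on the manifold (Theorem~\ref{thm:spec}).

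$\bullet$\ The spectrum under large noise: The eigenvalues and eigenvectors of the noisy graph converge, without denoising, to those of an elliptic operator on the manifold (Theorem~\ref{thm:spec}). This is the operator of the clean data if $\eps\ll n^{-1/d}$, and in general a different one if $\eps\gg n^{-1/d}$ (Corollary~\ref{cor:transition}). So LEGO succeeds even when the noisy eigenvectors are not close to the clean ones.

$\bullet$\ Failure of local rules: If $\eps\gg n^{-1/d}$, every rotation-equivariant rule that uses the positions of boundedly many neighbors fails, even if it is given all the eigenvectors (Theorem~\ref{thm:local}). In particular, for bounded $k$ the local slopes are not nearly tangent, and LEGO without its projection step is inconsistent.

The proofs use stochastic homogenization. The decomposition into potential and divergence-free fields and the compensated compactness argument are classical \cite{JKO,ZP}. That eigenvectors of sparse geometric graphs oscillate on the scale of an edge is shown in \cite{AV2}. Homogenization in thin domains has a long history, see \cite{BFF}. Our connectivity estimate is in the spirit of \cite{AP}, and uses a recursion of the type in \cite{Gouere}. Percolation of nearest neighbor graphs goes back to \cite{HM}. The additional work here is to make the estimates uniform in the thickness of the tube, to homogenize the least-squares gradient, which obeys no conservation law, and to show that its limit does not vanish.

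Our theorems are limit theorems and give no rate. They concern bounded noise, intrinsic dimension $d\ge2$ and the unweighted graph Laplacian, whereas the experiments in \cite{KRMC} use a weighted one.

\subsection{Organization}
Section~\ref{sec:algo} describes the model and the algorithm. Section~\ref{sec:main} contains the convergence results, and Section~\ref{sec:local} the impossibility result. The proofs are in Appendices~\ref{app:main} and~\ref{app:local}.

\section{Tangent space estimation on a noisy graph of bounded degree}\label{sec:algo}

Let $\M\subset\R^p$ be a smooth compact connected submanifold of dimension $2\le d<p$, with or without boundary. Write $P_y^\perp$ for the projection onto the normal space $N_y\M$. Given a smooth function $w:\M\to(0,\infty)$, put
\[
\Omega_y=\{z\in N_y\M:|z|\le w(y)\},\qquad \Omega=\{(y,z):y\in\M,\ z\in\Omega_y\}.
\]
Let $g$ be a continuous, strictly positive probability density on $\Omega$ with respect to $ds=dy\,dz$, and let $f(y)=\int_{\Omega_y}g\,dz$. We draw $s_j=(Y_j,Z_j)$ independently from $g$ and observe
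\[
X_j=Y_j+\eps Z_j,\qquad j=1,\dots,n,\qquad \eps=\eps_n\ge0 .
\]
Constant $w$ and $g$ give the tubular noise model of \cite{KRMC}.

Let $\mathcal N_j$ index the $k$ nearest neighbors of $X_j$. Join $X_i\sim X_j$ if $i\in\mathcal N_j$ or $j\in\mathcal N_i$. For fixed $k$ this graph has small components, so we work on its largest component $\C$. For functions on $\C$ let
\[
\Lap u(x)=\sum_{x'\sim x}\big(u(x)-u(x')\big),\qquad \langle u,u'\rangle_n=\frac1n\sum_{x\in\C}u(x)u'(x).
\]
Let $\phi_1,\phi_2,\dots$ be orthonormal eigenvectors of $\Lap$ in order of increasing eigenvalue, computed from the matrix $\Lap$ alone. Given $m\le m_0$, LEGO has three steps.

\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item With $W_j=\sum_{i\in\mathcal N_j}(X_i-X_j)(X_i-X_j)^T$ and $\eta_j=\sum_{i\in\mathcal N_j}|X_i-X_j|^{2+2\beta}$, compute
\begin{equation}\label{eq:D}
Du(X_j)=(W_j+\eta_jI)^{-1}\sum_{i\in\mathcal N_j}(X_i-X_j)\big(u(X_i)-u(X_j)\big)
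\end{equation}
for $u=\phi_1,\dots,\phi_m$.
\item Project: $\widehat\nabla\phi_i=\sum_{l\le m_0}\langle D\phi_i,\phi_l\rangle_n\,\phi_l$.
\item Return the span $\widehat T_j$ of the top $d$ left singular vectors of $\widehat J_j=[\widehat\nabla\phi_1(X_j),\dots,\widehat\nabla\phi_m(X_j)]$.
\end{enumerate}
We measure the error by $\alpha_j=\|P^\perp_{Y_j}P_{\widehat T_j}\|$, the sine of the largest principal angle.

\begin{assumption}\label{as}
We have $\eps_n\to0$, and $\tau=\lim\eps_nn^{1/d}$ exists in $[0,\infty]$. Either $\beta=0$, or $\beta\in(0,1)$ and $\tau>0$.
\end{assumption}

This assumption is in force except in Proposition~\ref{prop:fixed}. The limit $\tau$ always exists along a subsequence. The choice $\beta=0$ covers all noise levels. The default $\beta=1/2$ of \cite{KRMC} is covered whenever the noise is at least comparable to the spacing of the clean sample.

\section{Eigenvector gradients become tangent after averaging}\label{sec:main}

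On the scale of one edge, a low eigenvector is nearly a harmonic function on a random graph. Such a function is not affine, but it has a slope on larger scales. We relate that slope to the average of \eqref{eq:D}.

\subsection{Preliminaries}
The typical edge length, and the width of the tube in that unit, are
\[
\ell=\max\Big\{(k/n)^{1/d},\ (k\eps^{p-d}/n)^{1/p}\Big\},\qquad h=\lim\eps/\ell\in[0,\infty].
\]
Here $h=0$ if and only if $\tau=0$, and $h=\infty$ if and only if $\tau=\infty$. The \emph{sample model} is the point set $\omega=\{X_j/\ell\}$. Let $\nu$ be its mean measure and $S$ the support of $\nu$. For $s=(y,z)\in\Omega$ put $x_n(s)=(y+\eps z)/\ell$.

Seen from $x_n(s)$, with $s$ in the interior of $\Omega$, the measure $\nu$ converges vaguely. Hence $\omega$ converges in law to a Poisson process. We call it the \emph{flat model} at $s$, and reuse the letters $\omega,\nu,S$ for it. Its law is invariant under the translations and orthogonal maps of a subspace $E$:
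\begin{itemize}[leftmargin=*]
\item if $h<\infty$, then $E=T_y\M$, and $\nu$ is the image of $k\max(1,h)^{p-d}g(y,z')\,dx\,dz'$ under the map $(x,z')\mapsto x+h(z'-z)$ on $E\times\Omega_y$;
\item if $h=\infty$, then $E=\R^p$, and $\nu$ is $k\,g(s)$ times Lebesgue measure.
\end{itemize}
The graph, $\Lap$, $\mathcal N_v$, $W_v$ and $D$ are defined as before. In the new units, $\eta_v=\ell^{2\beta}\sum_{v'\in\mathcal N_v}|v'-v|^{2+2\beta}$ in the sample model. Accordingly, in a flat model $\eta_v=\tr W_v$ if $\beta=0$, and $\eta_v=0$ otherwise. Unless stated otherwise, the constants $k_0,C_0,\gamma,c,C>0$ depend only on $\M,w,g$.

\begin{lemma}\label{lem:perc}
Let $k\ge k_0$. A flat model almost surely has exactly one infinite component, again denoted $\C$. In either model, for $x\in S$, let $R(x)$ be the smallest integer $\ge C_0$ such that the following hold for all $t\ge R(x)$, with $t\le\ell^{-1/2}$ in the sample model:
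\begin{enumerate}[label=(\alph*)]
\item $B(x,t)$ meets $\C$, and any two points of $\C\cap B(x,t)$ are joined by a path in $B(x,C_0t)$;
\item every edge at a point of $B(x,t)$ has length at most $t$, and such a point lies in $\C$ if and only if its component reaches distance $t$ from it;
\item $B(x,t)$ contains at most $C_0kt^p$ points.
\end{enumerate}
There is an event $\mathcal G$, of probability one in a flat model and $1-o(1)$ in the sample model, with
\[
\PP\Big(\mathcal G,\ \sup_{S\cap B(x,1)}R>t\Big)\le Ce^{-ckt^\gamma}\qquad(t\ge C_0).
\]
In the sample model, $\sup_SR\le(\log n)^C$ on $\mathcal G$.
\end{lemma}

Fix a flat model. A field on the vertices or oriented edges of $\C$ is \emph{stationary} if it is a measurable function of $\omega$ and the vertex or edge that is unchanged when both are translated along $E$. With $S_1$ the part of $S$ above a unit cube of $E$, the mean of a stationary vertex field is
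\[
\mean[F]=\frac1{\nu(S_1)}\,\EE\sum_{v\in\C\cap S_1}F(v).
\]
Let $\mathcal H$ be the Hilbert space of antisymmetric stationary edge fields, with inner product $\langle K,K'\rangle=\mean[\frac12\sum_{v'\sim v}K(v,v')K'(v,v')]$. Write $du(v,v')=u(v')-u(v)$ and $x_e(v)=e\cdot v$. Let $\Pi$ be the orthogonal projection onto the complement of $\{d\chi:\chi\text{ bounded and stationary}\}$. The gradient \eqref{eq:D} is represented by the field
\[
K_e(v,v')=\mu_e(v,v')-\mu_e(v',v),\qquad \mu_e(v,v')=\mathbf 1_{v'\in\mathcal N_v}\,e\cdot(W_v+\eta_vI)^{-1}(v'-v).
\]
Both $dx_e$ and $K_e$ lie in $\mathcal H$, by Lemmas~\ref{lem:perc} and~\ref{lem:mom}. Invariance under the orthogonal group of $E$ gives scalars $a_s,b_s$ such that
\begin{equation}\label{eq:ab}
\langle dx_e,\Pi\,dx_{e'}\rangle=a_s\,e\cdot e',\qquad \langle K_e,\Pi\,dx_{e'}\rangle=b_s\,e\cdot e'\qquad(e\in\R^p,\ e'\in E).
\end{equation}
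For $e\perp E$ both sides vanish because of the reflection $-I$ of $E$. No symmetry of the noise is needed. Finally put $\theta_s=\mean[1]$.

\subsection{Our results}
The number $a_s$ is an effective conductivity. The number $b_s$ is not an energy, and its sign is not evident.

\begin{lemma}\label{lem:coef}
For $k\ge k_0$ we have $\theta_s\ge1-Ce^{-ck}\ge\frac12$. The functions $\theta_s,a_s,b_s$ are measurable in $s$, and lie between positive constants that may depend on $k$ and $h$ but not on $s$.
\end{lemma}

Define $\theta(y)=\int_{\Omega_y}\theta_s\,g\,dz$, and $a(y)$ and $b(y)$ in the same way. Let $0=\lambda_1<\lambda_2\le\cdots$ be the Neumann eigenvalues of
\[
\mathcal A=-\theta^{-1}\dv(a\nabla\,\cdot\,)\quad\text{on }L^2(\M,\theta\,dy),
\]
and let $\lambda_{i,n}$ be the eigenvalues of $\ell^{-2}\Lap$.

\begin{theorem}\label{thm:spec}
Fix $k\ge k_0$. In probability, $|\C|/n\to\int\theta\ge1-Ce^{-ck}$ and $\lambda_{i,n}\to\lambda_i$ for every $i$. For every $N$ one can choose orthonormal eigenfunctions $u_1,\dots,u_N$ of $\mathcal A$ for $\lambda_1,\dots,\lambda_N$, depending on the sample, such that in probability
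\[
\|\phi_i-u_i(Y)\|_n\to0,\qquad \langle D\phi_i,\phi_l\rangle_n-\int_\M b\,u_l\nabla u_i\,dy\to0\qquad(i,l\le N).
\]
\end{theorem}

The second limit describes exactly the coefficients used in step (ii). Let $\mathcal Z_m$ be the set of $y$ at which the gradients of the eigenfunctions with eigenvalue below $\lambda_{m+1}$ fail to span $T_y\M$. Our main result is the following.

\begin{theorem}\label{thm:lego}
Fix $k\ge k_0$. For every $m\ge d$,
\[
\limsup_{m_0\to\infty}\ \limsup_{n\to\infty}\ \EE\,\frac1n\sum_{X_j\in\C}\alpha_j\ \le\ \int_{\mathcal Z_m}f\,dy .
\]
The right side tends to $0$ as $m\to\infty$. It equals $0$ for all sufficiently large $m$ if $a$ and $\theta$ are smooth. This holds for every $\tau$ when $w$ and $g$ are constant, and for $\tau\in\{0,\infty\}$ when $g$ is smooth.
\end{theorem}

Thus, in the model of \cite{KRMC}, LEGO is consistent with fixed $k$, fixed $m$, and any $m_0\to\infty$ that grows slowly enough. The number $m$ depends only on $\M$, since $\mathcal A$ is then a multiple of the Laplace--Beltrami operator. The proof gives the same bound for the ratio $\sigma_{d+1}(\widehat J_j)/\sigma_d(\widehat J_j)$ of singular values, which accounts for the concentration of variance in $d$ directions reported in \cite{KRMC}.

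At the two extremes the operator is explicit.

\begin{corollary}\label{cor:transition}
Up to positive constant factors,
\[
\mathcal A=-\frac1f\dv\big(f^{1-2/d}\,\nabla\big)\ \text{ if }\tau=0,\qquad
\mathcal A=-\frac1f\dv\Big(\Big(\int_{\Omega_y}g^{1-2/p}dz\Big)\nabla\Big)\ \text{ if }\tau=\infty .
\]
Suppose $Z_j$ is uniform in the unit normal ball and $f$ is smooth and not constant. Then these two operators have no common eigenbasis.
\end{corollary}

Vanishing noise can therefore change the eigenvectors at leading order, and the threshold is $\eps\asymp n^{-1/d}$. Theorem~\ref{thm:lego} holds on both sides of it.

The same proof connects the algorithm with the continuum object studied in \cite{KRMC} when the noise does not vanish.

\begin{proposition}\label{prop:fixed}
Fix $\eps>0$ such that $(y,z)\mapsto y+\eps z$ embeds $\Omega$, and let the $X_j$ be uniform on the image $\mathcal T$. Let $\beta\in[0,1)$ and $k\ge k_0(\mathcal T)$. Then Theorem~\ref{thm:spec} holds with $\mathcal T$ in place of $\M$, with $X$ in place of $Y$, and with constants $\theta,a,b>0$.
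\end{proposition}

In that case the $u_i$ are the Neumann eigenfunctions of the tube. As $n\to\infty$ and then $m_0\to\infty$, the matrices $\widehat J_j$ approach $(b/\theta)[\nabla u_1,\dots,\nabla u_m](X_j)$ in $\|\cdot\|_n$, in probability.

\section{Bounded neighborhoods do not reveal the tangent space without averaging}\label{sec:local}

Fix $N$. A \emph{local rule} at index $j$ receives the labeled graph without coordinates, the indices $i$ of the $N$ nearest neighbors of $X_j$, and the vectors $X_i-X_j$ for these $i$. It returns a nonzero subspace $\widehat T_j\subset\R^p$, possibly at random. We require that rotating the $N$ vectors rotates the law of the output. The rule may depend on $n$, and it may use all eigenvectors of $\Lap$. Examples are LPCA and LEGO without step (ii). We define $\alpha_j$ as before.

\begin{theorem}\label{thm:local}
Let $\tau=\infty$, and fix $k$ and $N$. With the supremum taken over all $j$ and all local rules,
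\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup\ \PP(\alpha_j\le\delta)=0 .
\]
If a rule returns $d$-planes and ignores the graph, as LPCA does, then $\widehat T_j$ is asymptotically uniform and independent of $Y_j$, in total variation.
\end{theorem}

\begin{corollary}\label{cor:raw}
If $\tau=\infty$, $k\ge k_0$ and $i\ge2$, then $\liminf_n\EE\,\frac1n\sum_{X_j\in\C}|P^\perp_{Y_j}D\phi_i(X_j)|>0$.
\end{corollary}

So the weak convergence of the gradients in Theorem~\ref{thm:spec} cannot be improved to strong convergence. Their normal components stay of order one, and step (ii) removes them by cancellation.

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

Ties between distances have probability zero at the scales that matter, and we ignore them. We use the following standard facts about a flat model \cite{LP,NZ}.
\begin{itemize}[leftmargin=*]
\item \emph{Mecke formula:} $\EE\sum_{v\in\omega}F(\omega,v)=\int\EE F(\omega\cup\{v\},v)\,d\nu(v)$.
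\item \emph{Mass transport:} $\mean[\sum_{v'}F(v,v')]=\mean[\sum_{v'}F(v',v)]$ for integrable stationary $F$, and likewise when sums are replaced by $\nu$-integrals. Hence $\langle K,d\chi\rangle=-\mean[\chi\dv K]$, where $\dv K(v)=\sum_{v'\sim v}K(v,v')$. In particular $\dv\Pi K=0$.
\item \emph{Ergodic theorem:} if $\mean[|F|]<\infty$ and $\varphi\in C_c(\R^p)$, then almost surely
\[
L^{-\dim E}\sum_{v\in\C}\varphi(v/L)F(v)\to\nu(S_1)\,\mean[F]\int_E\varphi\qquad(L\to\infty).
\]
The analogous statement holds for $\nu$-integrals of stationary functions on $S$.
\end{itemize}

\subsection{Local connectivity}

\begin{lemma}\label{lem:geom}
Put $t_*=c/\ell$ in the sample model and $t_*=\infty$ in a flat model. There is $\kappa\ge1$, depending only on $\M,w,g$, with the following properties for large $n$.
\begin{enumerate}[label=(G\arabic*)]
\item For $x\in S$ and $t\le t_*$ we have $\kappa^{-1}kV(t)\le\nu(B(x,t))\le\kappa kV(t)$. Here $V(1)=1$, and $\Lambda^d\le V(\Lambda t)/V(t)\le\Lambda^p$ for $\Lambda\ge1$.
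\item If $x,x',x_0\in S$ and $|x-x'|\le t_*$, some curve in $S$ from $x$ to $x'$ has length at most $\kappa|x-x'|$ and stays at distance at least $\kappa^{-1}\min(|x-x_0|,|x'-x_0|)$ from $x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
With constants independent of $\eps$, every ball of radius $c$ in the tube lies well inside a bi-Lipschitz copy of $[0,1]^d\times\eps B^{p-d}$, on which the law of $X_1$ is comparable to the normalized uniform measure. The flat models are convex products of the same kind. This gives (G1), with $V(t)$ proportional to $t^d\min(1,t\ell/\eps)^{p-d}$ or its limiting form.

It suffices to prove (G2) in such a convex set. Let $\rho=\min(|x-x_0|,|x'-x_0|)$. If the segment $[x,x']$ misses $B(x_0,c\rho)$, use it. Otherwise take a point $x_1$ of the segment in that ball, and note that $|x-x_1|,|x'-x_1|\ge\rho/2$. Since $d\ge2$, one of the first two coordinate axes makes an angle of at least $\pi/4$ with the segment. Move $x_1$ by $c'\rho$ along this axis, in a direction that stays in the set. The broken line through the new point avoids $B(x_0,c\rho)$ if $c\ll c'$.
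\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perc}]
In Steps 1 and 2, $\omega$ is Poisson with intensity $\nu$. The bounds transfer to the sample. Indeed, for $\vartheta\le\frac12$ the $\mathrm{Bin}(n,\vartheta)$ weights are at most $C$ times the $\mathrm{Poi}(n\vartheta)$ weights, so the probability of a local event grows by at most a factor $C$.

\emph{Step 1: the unit scale.} By (G1) and Chernoff's bound, there is a small $\delta_0>0$ such that, for each fixed $r$, the following event $\mathcal K(x,r)$ has probability at least $1-C_re^{-ck}$:
\begin{center}
for all $x'\in S\cap B(x,r)$, $B(x',\delta_0)$ has at least $ck$ points and $B(x',5\delta_0)$ has at most $k$.
\end{center}
On this event, any two points of $B(x,r)$ within distance $5\delta_0$ are adjacent.

A \emph{$t$-path} is a path whose edges have length at most $t$. A vertex is \emph{$t$-free} if a $t$-path joins it to a vertex at distance at least $t$. Put $A=10\kappa$. Let $\mathcal E(x,t)$ be the event that $B(x,t)$ contains a $t$-free vertex, and that any two $t$-free vertices of $B(x,3t)$ are joined by a $t$-path in $B(x,At)$. It depends only on $\omega\cap B(x,(A+1)t)$. Fix $t_0\ge1$ with $V(t_0/2)\ge2\kappa$. By (G2), $\mathcal K(x,At_0)$ implies $\mathcal E(x,t_0)$.

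\emph{Step 2: the recursion.} Put $A'=\kappa(2A+3)$ and $\Lambda=10(A'+2)$. Let $t\ge t_0$, and fix a maximal $t/2$-separated net in $S\cap B(x,A\Lambda t)$. It has at most $C$ points. Suppose that
\begin{enumerate}[label=(\roman*)]
\item every net point $x'$ has more than $k$ points in $B(x',t/2)$;
\item the net points at which $\mathcal E(\cdot,t)$ fails lie in one ball $B(x_0,2(A+1)t)$ with $x_0\in S$.
\end{enumerate}
We claim that $\mathcal E(x,\Lambda t)$ holds. By (i), every vertex of $B(x,A\Lambda t)$ has its $k$ nearest neighbors within distance $t$.

Take two $t$-free vertices in $B(x,4\Lambda t)$, both at distance at least $A't$ from $x_0$. The curve from (G2) between them lies in $B(x,8\kappa\Lambda t)$ and avoids $B(x_0,(2A+3)t)$. Follow it by net points at successive distances at most $2t$. At each of them $\mathcal E(\cdot,t)$ holds. It supplies a $t$-free vertex and joins it to the next one. So the two vertices are joined by a $t$-path in $B(x,A\Lambda t)$.

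Now let $v\in B(x,3\Lambda t)$ be $\Lambda t$-free. Its path, up to the first exit from $B(v,\Lambda t)$, is a $t$-path by (i). Both $v$ and the last vertex before the exit are $t$-free and lie in $B(x,4\Lambda t)$. They are at least $(\Lambda-1)t$ apart, so one of them is at distance at least $A't$ from $x_0$. Hence all such $v$ are joined in $B(x,A\Lambda t)$.

For existence, choose two points of $S$ outside $B(x_0,(A'+2)t)$, one within $\Lambda t/2$ of $x$ and one at distance between $2\Lambda t$ and $3\Lambda t$ from $x$. This is possible since $S$ is connected. Each has a $t$-free vertex within $3t/2$, and these two vertices are joined. The first is then $\Lambda t$-free. This proves the claim.

Let $t_j=\Lambda^jt_0$ and $P_j=\sup_x\PP(\mathcal E(x,t_j)^c)$. If (ii) fails, then $\mathcal E(\cdot,t)$ fails at two net points for which these events are independent. Therefore $P_{j+1}\le CP_j^2+Ce^{-ckt_j}$, while $P_0\le Ce^{-ck}$. For $k\ge k_0$, induction gives $P_j\le(2C)^{-1}e^{-c'k2^j}$ for all $t_j\le ct_*$.

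\emph{Step 3: conclusion.} Let $\mathcal F(x,j)$ be the event that, for $t=t_j$, condition (i) holds, $\mathcal E(\cdot,t_j)$ holds at every net point, and $B(x,3t_{j+1})$ has at most $2\kappa k(3t_{j+1})^p$ points. It fails with probability at most $Ce^{-ck2^j}$. In a flat model, suppose that $\mathcal F(x,i)$ holds for all $i\ge j$.

For $i\ge j$, a vertex in $B(x,At_{i+2})\setminus B(x,At_{i+1})$ has its nearest neighbors within $t_{i+1}$. It follows that every edge at a point of $B(x,(A-1)t_{i+1})$ has length at most $t_i$. By Step 2, now without the obstacle $x_0$, all $t_i$-free vertices of $B(x,4t_{i+1})$ are joined in $B(x,At_{i+1})$, and one of them is $t_{i+1}$-free. Hence all these vertices, for all $i\ge j$, lie in one infinite component. Every infinite component contains such a vertex, so it is unique.

Properties (a)--(c) follow for $2t_i\le t\le2t_{i+1}$ and $i>j$, at every center within distance $1$ of $x$, if the integer $C_0$ is large enough. Summing the failure probabilities gives the tail bound with $\gamma=\log2/\log\Lambda$.

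In the sample model we stop at the first $j_*$ with $t_{j_*}\ge\ell^{-1/2}$. Let $\mathcal G$ be the event that $\mathcal F(x,i)$ holds for all $x$ in a $1$-net of $S$ and all $i\le j_*$ with $2^i\ge\log^2n$. The net has $O(n)$ points, so $\PP(\mathcal G)\to1$. On $\mathcal G$ all edges have length at most $(\log n)^C$. Chaining along $S$ puts all $t_{j_*}$-free vertices in one component, and the preceding argument applies to it. This component meets every ball of radius $(\log n)^C$ centered in $S$, while every other component has at most $(\log n)^C$ points. So it is $\C$.
\end{proof}

\subsection{Compactness and moments}
For $u$ on $\C$, extend $u$ to $\R^p$ by its value at the nearest point of $\C$, and convolve with a fixed smooth probability density supported in $B(0,1)$. Call the result $\bar u$. For $x\in S$ put
\[
|du|^2(v)=\sum_{v'\sim v}du(v,v')^2,\qquad e_u(x)^2=\sum_{v\in\C\cap B(x,4C_0R(x))}\frac{|du|^2(v)}{(1+|x-v|)^{p+1}} .
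\]
Applying Cauchy--Schwarz along the paths in (a), whose lengths are bounded by (c), gives
\begin{equation}\label{eq:osc}
|\nabla\bar u(x)|+\max_{v\in\C\cap B(x,1)}|u(v)-\bar u(x)|\le C\osc_{\C\cap B(x,4R(x))}u\le Ck^{1/2}R(x)^{p+1}e_u(x).
\end{equation}
By (G1), the $\nu$-integral of $e_u^2$ over a set is at most $Ck\sum|du|^2(v)$, summed over the vertices involved.

We need compactness in two situations, each with a parameter $L\to\infty$ and a parametrization of a part of $S$ by a fixed domain $\Theta$.
\begin{enumerate}[label=(\Roman*)]
\item In the sample model, $L=1/\ell$, $\Theta=\Omega$, and the parametrization is $x_n$.
\item In a flat model with $h<\infty$, $\Theta=(E\cap B(0,2))\times\Omega_y$ and $(x,z')\mapsto Lx+h(z'-z)$. If $h=\infty$, then $\Theta=B(0,2)$ and $x\mapsto Lx$.
\end{enumerate}
Call $y$ in (I), and $x$ in (II), the base variable, and let $v^\circ$ be the base coordinate of $v$. Let $N_*\le CL^p$ be the $\nu$-measure of the image of $\Theta$. On this image, $\nu/N_*$ comes from a fixed density on $\Theta$ that is bounded above and below. Fix exponents by
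\[
\frac1q=\frac12+\frac1{8p},\qquad\frac1r=\frac12-\frac1{2p},\qquad\frac1{r'}=\frac12+\frac1{2p},\qquad\frac1{r_1}=\frac12-\frac3{4p}.
\]
From here on, constants may depend on $k$ and $h$, except where we say that they are uniform.

\begin{lemma}\label{lem:comp}
Suppose that, on the image of $\Theta$, every power of $R$ has bounded average and $R\le(\log L)^C$. Suppose $N_*^{-1}\sum|du_L|^2$ is bounded, where the sum is over $\C$ in (I) and over $\C\cap B(0,4C_0L)$ in (II). Then $\nabla\bar u_L$ is bounded in $L^q(\Theta)$.

After adding constants to $u_L$ and passing to a subsequence, $\bar u_L/L$ converges weakly in $W^{1,q}(\Theta)$ and strongly in $L^{r_1}(\Theta)$ to a function $U$ of the base variable. For every continuous function $\psi$ of the base variable,
\begin{equation}\label{eq:comp}
\limsup\Big(\frac1{N_*}\sum_v\Big|\frac{u_L(v)}L-\psi(v^\circ)\Big|^r\Big)^{1/r}\le C\|U-\psi\|_{L^{r_1}},
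\end{equation}
where the sum is over $\C$ in (I) and over $\C\cap B(0,3L/2)$ in (II).
\end{lemma}

\begin{proof}
The function $e_{u_L}$ is bounded in $L^2(\Theta)$, so \eqref{eq:osc} and H\"older's inequality bound $\nabla\bar u_L$ in $L^q$. The fiber derivatives of $\bar u_L/L$ carry a factor $\eps$ or $h/L$, and tend to zero. The Poincar\'e inequality and Rellich's theorem on the $p$-dimensional domain $\Theta$ give the convergence.

For $x\in S\cap B(v,1)$, \eqref{eq:osc} gives
\[
|u_L(v)/L-\psi(v^\circ)|\le|\bar u_L(x)/L-\psi(x^\circ)|+L^{-1}(\log L)^Ce_{u_L}(x)+o(1).
\]
Raise this to the power $r$, average over $x$, and sum over $v$. Each $x$ is counted at most $CR(x)^p$ times. H\"older's inequality bounds the first term as in \eqref{eq:comp}. For the second, $\|e_{u_L}\|_\infty\le CN_*^{1/2}$, so by interpolation $\|e_{u_L}\|_{L^r}\le CN_*^{1/2p}\le CL^{1/2}$. This term tends to zero.
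\end{proof}

\begin{lemma}\label{lem:mom}
Let $k\ge k_0$, and condition on a point at $v\in S$. Then $\EE\|(W_v+\eta_vI)^{-1}\|^p$ is bounded in both models, uniformly in $v$, $s$ and large $n$. In a flat model, for unit $e\in E$, we have $\EE\,e\cdot(W_v+\eta_vI)^{-1}e\le C/k$, with $C$ uniform in $k$ and $h$.
\end{lemma}

\begin{proof}
Let $\rho_j$ be the distance from $v$ to its $j$th neighbor. For $j\ge k/2$ and $t\le1$, (G1) gives $\PP(\rho_j\le t)\le(\kappa kt^d)^j/j!\le(Ct^d)^j$. So negative moments of any fixed order are uniformly bounded for large $k$. If $\beta=0$, then $\eta_v\ge\frac k2\rho_{\lceil k/2\rceil}^2$, and both claims follow.

Let $\beta>0$, so that $h>0$, and discard $\eta_v$. Consider $k$ independent vectors of norm at most $C$, with densities at most $H\ge1$, and let $W'$ be the sum of their outer products. Split them into $N=\lfloor k/p\rfloor$ groups of $p$. If the smallest eigenvalue for a group is at most $t$, then one of its vectors lies within $\sqrt{pt}$ of the span of the others. This has probability at most $CH\sqrt t$. The smallest eigenvalue is superadditive, so
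\[
\PP\big(\lambda_{\min}(W')\le Nt/2\big)\le2^N(CH\sqrt t)^{N/2}.
\]
Hence $\EE(k/\lambda_{\min}(W'))^p\le CH^{2p}$ for large $k$.

Given $\rho=\rho_{k+1}$, the neighbors of $v$ are independent, with law proportional to $\nu$ on $B(v,\rho)$. In a flat model, divide the $E$-components of $v'-v$ by $\rho$ and the other components by $\min(\rho,h)$. By (G1), the resulting vectors have uniformly bounded norm and density. This gives both claims there. In the sample model, divide all components by $\rho$. Then $H\le C(1+\rho)^p$, and $\rho$ has bounded positive moments by Chernoff's bound.
\end{proof}

\subsection{The flat models}
Fix a smooth radial $\zeta\ge0$ that is positive exactly on the open unit ball. Put $\zeta_L=\zeta(\cdot/L)$ and $N_L=\int\zeta_L\,d\nu$, and define
\begin{gather*}
\av_LF=\frac1{N_L}\sum_{v\in\C}\zeta_L(v)F(v),\qquad \slope_Lu=\frac1{N_L}\int\zeta_L\,P_E\nabla\bar u\,d\nu,\\
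\Gamma u(v)=\frac12\sum_{v'\sim v}du(v,v')(v'-v),\qquad Q(v)=\sum_{v'\sim v}|v'-v|^2,\\
\|u\|_L^2=\frac1{N_L}\Big(\sum_{\C\cap B(0,4C_0L)}|du|^2+L^2\sum_{\C\cap B(0,L)}|\Lap u|^2\Big).
\end{gather*}
The next lemma says that, for every nearly harmonic function, the averages of the flux $\Gamma u$ and of $Du$ are determined by the slope. Put
\begin{align*}
\delta_L={}&\sup_{\|u\|_L\le1}\Big(|\av_L\Gamma u-a_s\slope_Lu|+|\av_LDu-b_s\slope_Lu|\Big)\\
&+|\av_L1-\theta_s|+|\av_LQ-\mean[Q]| .
\end{align*}

\begin{lemma}\label{lem:flat}
In a flat model, $\delta_L\to0$ almost surely.
\end{lemma}

\begin{proof}
The last two terms tend to zero by the ergodic theorem. That theorem and Borel--Cantelli show that $R$ almost surely satisfies the hypotheses of Lemma~\ref{lem:comp}. Only countably many stationary fields appear below, so we may fix one typical $\omega$.

Take any $L\to\infty$ and $u=u_L$ with $\|u\|_L\le1$, and pass to a subsequence as in Lemma~\ref{lem:comp}. Then $\slope_Lu\to\xi:=\int_E\zeta\nabla U/\int_E\zeta\in E$. Write $\widetilde F(v,v')=\frac12(F(v)+F(v'))$, so that $d(FF')=\widetilde F\,dF'+\widetilde{F'}\,dF$. For $K\in\mathcal H$ put
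\[
I_L(K)=\frac1{2N_L}\sum_{v\in\C}\sum_{v'\sim v}\widetilde{\zeta_L}\,K\,du .
\]
The edges involved have length at most $(\log L)^C$. By Cauchy--Schwarz and the ergodic theorem, $\limsup|I_L(K)|\le C\|K\|$. We claim that
\begin{equation}\label{eq:divcurl}
I_L(K)\to\langle K,\Pi\,dx_\xi\rangle .
\end{equation}

If $K=d\chi$ with $\chi$ bounded, summation by parts gives
\[
I_L(d\chi)=\frac1{N_L}\sum_v\zeta_L\chi\,\Lap u-\frac1{2N_L}\sum_{v,v'}\widetilde\chi\,d\zeta_L\,du=O\big(L^{-1}(\log L)^C\big).
\]
If $\dv K=0$, then $\sum K\,d(\zeta_Lu)=0$. With $F(v)=\frac12\sum_{v'}K(v,v')(v'-v)$, Taylor's formula gives
\[
I_L(K)=-\frac1{2N_L}\sum_vu(v)\sum_{v'}K\,d\zeta_L=-\frac1{N_L}\sum_v\frac{u(v)}L\,\nabla\zeta(v/L)\cdot F(v)+o(1).
\]
Since $Q$ has all moments and $r'<2$, we have $\mean[|F|^{r'}]<\infty$. Approximate $U$ by continuous functions, and use \eqref{eq:comp} and the ergodic theorem. The limit is $-\int_EU\,\nabla\zeta\cdot\mean[F]/\int_E\zeta$. On $E$ the vector $\nabla\zeta$ lies in $E$, so integration by parts turns this into $\xi\cdot\mean[F]=\langle K,dx_\xi\rangle$.

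A general $K$ is $\Pi K$ plus a limit of fields $d\chi$, so \eqref{eq:divcurl} follows. Finally, $e\cdot\av_L\Gamma u=I_L(dx_e)$ and $e\cdot\av_LDu=I_L(K_e)+O(L^{-1}(\log L)^C)$. Now apply \eqref{eq:ab}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
The upper bounds follow from Lemmas~\ref{lem:perc} and~\ref{lem:mom}. Measurability holds because $\Pi$ is a limit of Galerkin approximations over a fixed countable family of bounded functions of $(\omega-v,v-P_Ev)$. Fix a unit vector $e\in E$.

\emph{Step 1: the bound on $a_s$.} Let $u=x_e+\chi$ with $\chi$ bounded and stationary. Then $|\bar u(x)-e\cdot x|\le R(x)+2+\|\chi\|_\infty$, so integration by parts along $E$ gives $\slope_Lu\to e$. By \eqref{eq:osc} and the ergodic theorem, $\limsup|\slope_Lu|\le C\|dx_e+d\chi\|$. Hence $a_s=\inf_\chi\|dx_e+d\chi\|^2\ge C^{-2}$.

In the remaining steps all constants, and all limits as $k\to\infty$, are uniform in $s$ and $h$, and the constants do not depend on $k$.

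\emph{Step 2: the bound on $\theta_s$.} Put $\psi(x,v)=\zeta(x-v)/\int\zeta(x'-v)\,d\nu(x')$, so that $\psi\le C/k$ and $\int\psi(x,v)\,d\nu(x)=1$. For a stationary function $\Phi$ on $S$, write $\smean[\Phi]=\nu(S_1)^{-1}\EE\int_{S_1}\Phi\,d\nu$. By mass transport, $\mean[F]=\smean[\sum_{v\in\C}\psi(x,v)F(v)]$.

Call $x$ \emph{good} if $R(x)=C_0$ and $\mathcal K(x,4C_0^2)$ holds. This has probability at least $1-Ce^{-ck}$. For good $x$, any two $\delta_0$-balls centered in $S\cap B(x,C_0+3)$ are linked by a chain of at most $C$ such balls in $B(x,2C_0^2)$. Each ball holds between $ck$ and $k$ points, and any two consecutive balls form a clique. So all points of $B(x,C_0+3)$ lie in $\C$. With (c), this gives $\theta_s\ge1-Ce^{-ck}$. Averaging over the paths through such a chain also gives, for good $x$ and every $\chi$,
\begin{equation}\label{eq:clique}
\sum_{v,v'\in B(x,C_0+3)}(\chi(v)-\chi(v'))^2\le Ce_\chi(x)^2 .
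\end{equation}

\emph{Step 3: reduction of the bound on $b_s$.} We have $\langle K_e,dx_e\rangle=\mean[e\cdot(W+\eta I)^{-1}We]$. If $\eta=0$, this equals $\theta_s$. If $\eta=\tr W$, it is at least $\mean[e\cdot We/(2\tr W)]\ge c$. Indeed, with probability $1-Ce^{-ck}$, all $k$ neighbors are within distance $C$, and fewer than half of them satisfy $|e\cdot(v'-v)|\le c$.

Also $\|K_e\|^2\le2\,\mean[e\cdot(W+\eta I)^{-1}e]\le C/k$ by Lemma~\ref{lem:mom}. Thus
\[
b_s\ge c-Ck^{-1/2}\|(I-\Pi)dx_e\|.
\]
It suffices to prove that, for bounded stationary $\chi$,
\begin{equation}\label{eq:small}
|\langle dx_e,d\chi\rangle|\le o(k^{1/2})\,\|d\chi\|\qquad(k\to\infty).
\end{equation}

\emph{Step 4: proof of \eqref{eq:small}.} Let $K$ be the restriction of $dx_e$ to edges of length at most $C_0$. By Lemma~\ref{lem:perc}, $\|dx_e-K\|\le k^Ce^{-ck}$. Let $\chi^*(x)$ be the mean of $\chi$ on $\C\cap B(x,1)$, or its value at the nearest point of $\C$ if that set is empty. Put
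\[
F(x,x')=\sum_{v,v'\in\C}\psi(x,v)\psi(x',v')K(v,v').
\]
This function is antisymmetric, vanishes for $|x-x'|>C_0+2$, and satisfies $|F|\le CR(x)^{2p}$. Moreover $\int F(x,x')\,d\nu(x')=\sum_v\psi(x,v)\dv K(v)$. This has expectation zero, by the Mecke formula and the reflection of $E$ about $v$. So, with $F_0=F-\EE F$, mass transport gives
\[
-\langle K,d\chi\rangle=\smean\Big[\sum_v\psi(x,v)\dv K(v)\big(\chi(v)-\chi^*(x)\big)+\frac12\int F_0(x,x')\big(\chi^*(x)-\chi^*(x')\big)d\nu(x')\Big].
\]
For good $x$, \eqref{eq:clique} bounds the bracket by $C\,\Xi(x)e_\chi(x)$, where
\[
\Xi(x)=\frac1k\max_{v\in\C\cap B(x,1)}|\dv K(v)|+\sup_{x'}|F_0(x,x')| .
\]
For other $x$, \eqref{eq:osc} bounds it by $(kR(x))^Ce_\chi(x)$. Since $\smean[e_\chi^2]\le Ck\|d\chi\|^2$, Cauchy--Schwarz reduces \eqref{eq:small} to $\EE\,\Xi(x)^2\to0$. As $\Xi\le CR^{2p}$, convergence in probability suffices.

Take any sequence $k\to\infty$ of flat models and points $x$. After rigid motions and passage to a subsequence, $x=0$, $E$ and $e$ are fixed, and $\nu/k$ converges vaguely to a measure $\nu_\infty$. By (G1), the supports converge locally to the support of $\nu_\infty$, which is convex. The measure $\nu_\infty$ is invariant under $E$, so it does not charge spheres. The empirical measures $\omega/k$ converge to it in probability, and we may assume almost surely.

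For $v$ in the support, $t\mapsto\nu_\infty(B(v,t))$ is continuous and strictly increasing. Hence the $k$th neighbor distances converge locally uniformly to the function $\rho$ defined by $\nu_\infty(B(v,\rho(v)))=1$. It is continuous and invariant under $E$. The indicator that $(v,v')$ carries $K$ therefore converges to that of
\[
|v-v'|\le\min\big(C_0,\max(\rho(v),\rho(v'))\big),
\]
except where equality holds. For fixed $v$, equality defines at most a sphere in each translate of $E$, which is a $\nu_\infty$-null set. So $F(0,\cdot)$ converges uniformly to a deterministic limit, and $F_0\to0$. Likewise $k^{-1}\dv K(v)$ converges uniformly to the $\nu_\infty$-integral of $e\cdot(v'-v)$ over the displayed set. That integral is zero, by the reflection of $E$ about $v$.
\end{proof}

\subsection{From the flat models to the sample}
Define $\av_L$, $\slope_L$, $\|\cdot\|_L$ and $\delta_L^n(s)$ in the sample model by the same formulas, centered at $x_n(s)$. We use the subspace $E$ and the constants of the flat model at $s$.

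\begin{lemma}\label{lem:transfer}
There is a sequence $L_n\to\infty$ with $L_n\ell\to0$, and with $L_n\ell/\eps\to0$ if $h=\infty$, such that $\EE\int_\Omega\min(1,\delta^n_{L_n}(s))\,ds\to0$.
\end{lemma}

\begin{proof}
Fix an interior $s$ and $L\ge2$. By Skorokhod's theorem, couple the sample seen from $x_n(s)$ with the flat model so that the points converge almost surely on bounded sets. Let $t\ge4C_0L$. If $R\le t$ at the origin in both models, then by (b) the edges at points of $B(0,t)$, and the membership of these points in $\C$, are determined by the same rule from the points of $B(0,7t)$. The limit has no ties, so these data agree for large $n$. Letting $t\to\infty$, they agree on $B(0,4C_0L)$ with probability tending to one.

Suppose also that $R(0)\le L$ in the flat model. The linear functionals in $\delta_L$ then involve only $\C\cap B(0,4L)$ and vanish on constants. This set is connected within $B(0,4C_0L)$, so the functionals vanish on the kernel of $\|\cdot\|_L$. Their finitely many coefficients converge, and the two seminorms agree up to the convergent factor $N_L$. Hence
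\[
\limsup_n\EE\min(1,\delta_L^n(s))\le\EE\min(1,\delta_L)+\PP(R(0)>L).
\]
The right side tends to zero by Lemma~\ref{lem:flat}. Integrate in $s$, and let $L_n$ grow slowly enough.
\end{proof}

Call a sequence of realizations of the sample, along some $n\to\infty$, \emph{regular} if
\begin{itemize}[leftmargin=*]
\item $\mathcal G$ holds, and $n^{-1}\int R^j\,d\nu$ is bounded for each $j$;
\item $n^{-1}\sum_v\|(W_v+\eta_vI)^{-1}\|^p$ is bounded;
\item $\delta^n_{L_n}\to0$ in measure on $\Omega$.
\end{itemize}
By Markov's inequality and Lemmas~\ref{lem:perc}, \ref{lem:mom} and~\ref{lem:transfer}, a regular sequence can be drawn from any sequence of events whose probabilities are bounded below. To prove convergence in probability, it therefore suffices to prove convergence along a subsequence of each regular sequence.

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Fix a regular sequence and write $L=L_n$. By (b) and (c), the degrees and the edge lengths have bounded empirical moments of all orders. A \emph{test function} is a continuous function on $\Omega$ if $h=\infty$, and on $\M$ if $h<\infty$.

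\emph{Step 1: averaging.} If $n^{-1}\sum_\C|F_n|^{r'}$ is bounded and $\psi$ is a test function, then
\begin{equation}\label{eq:avg}
\frac1n\sum_{X_j\in\C}\psi(s_j)F_n(X_j)-\int_\Omega\psi\,\av_LF_n\;g\,ds\to0 .
\end{equation}
Indeed, the integral equals
\[
\frac1n\sum_{v\in\C}F_n(v)\int\psi\,\frac{\zeta_L(v-x)}{N_L(x)}\,d\nu(x).
\]
The inner integral is bounded, by (G1). It equals $\psi+o(1)$ uniformly on compact subsets of the interior of $\Omega$ (of $\M$ if $h<\infty$), because there $N_L(x)/N_L(v)\to1$ for $|x-v|\le L$. By (c) and H\"older's inequality, the remaining points contribute arbitrarily little. The same two facts show that $\av_LF_n$ is bounded in some $L^{q_1}(\Omega)$ with $q_1>1$.

Taking $F_n=1$ and $F_n=Q$ gives
\begin{equation}\label{eq:mass}
\frac1n\sum_\C\psi\to\int\psi\,\theta_s\,g\,ds,\qquad \frac1n\sum_\C\psi\,Q\to\int\psi\,\mean[Q]\,g\,ds .
\end{equation}
In particular $|\C|/n\to\int\theta$. A smooth function of $Y$ has bounded energy for $\ell^{-2}\Lap$. By \eqref{eq:mass} and the min--max principle, each $\lambda_{i,n}$ is bounded.

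\emph{Step 2: weak limits.} Pass to a subsequence along which $\lambda_{i,n}\to\lambda_i^*$ for all $i$. Fix $i$, write $\phi=\phi_i$, and put $u_n=\phi/\ell$. Then $n^{-1}\sum|du_n|^2=2\lambda_{i,n}$, and $Du_n$ in the rescaled units equals $D\phi$ in the original ones.

Apply Lemma~\ref{lem:comp}. The added constants are bounded after division by $1/\ell$, since $\|\phi\|_n=1$, so we may omit them. Along a further subsequence, $\phi$ converges to some $u\in W^{1,q}(\M)$ in the sense of \eqref{eq:comp}, and $\nabla\bar u_n\circ x_n\rightharpoonup\xi$ in $L^q(\Omega)$. By the chain rule, the tangential part of $\xi(y,z)$ is $\nabla u(y)$. The normal part of $\nabla\bar u_n\circ x_n$ is a gradient in $z$ when $\eps>0$. So, if $h=\infty$, then $P_y^\perp\xi$ is a gradient in $z$ as well.

We have $|\Gamma u_n|\le Q^{1/2}|du_n|$ and $|Du_n|\le\|(W+\eta I)^{-1}\|^{1/2}|du_n|$. Both therefore have bounded empirical $r'$th moments. Moreover,
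\[
\int\|u_n\|_L^2\,ds\le C\big(\lambda_{i,n}+L^2\ell^2\lambda_{i,n}^2\big)\le C.
\]
By regularity, $\av_L\Gamma u_n-a_s\slope_Lu_n$ and $\av_LDu_n-b_s\slope_Lu_n$ tend to zero in measure. They are uniformly integrable, so they tend to zero in $L^1(\Omega)$.

As in Step 1, $\int\psi\,\slope_Lu_n\,g\to\int\psi P_E\xi\,g$ for test functions $\psi$. Since $\slope_Lu_n$ is bounded in $L^q$, this extends by density to $a_s\psi$ and $b_s\psi$. Here we use that $a_s$ and $b_s$ depend only on $y$ if $h<\infty$. With \eqref{eq:avg} we obtain
\begin{equation}\label{eq:weak}
\frac1n\sum_\C\psi\,\Gamma u_n\to\int\psi\,a_sP_E\xi\;g\,ds,\qquad \frac1n\sum_\C\psi\,D\phi\to\int\psi\,b_sP_E\xi\;g\,ds .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:mass}, the first limit is at most $C\|\psi\|_{L^2}$ in norm. Hence $P_E\xi\in L^2$ and $u\in H^1(\M)$.

For $F\in C^2_c(\R^p)$, summation by parts and Taylor's formula give
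\begin{equation}\label{eq:test}
\lambda_{i,n}\langle\phi,F\rangle_n=\frac1n\sum_{X_j\in\C}\nabla F(X_j)\cdot\Gamma u_n(X_j/\ell)+O\big(\ell\|\nabla^2F\|_\infty\big).
\end{equation}

\emph{Step 3: the normal slope vanishes.} If $h<\infty$, then $P_E\xi=\nabla u$ already. Let $h=\infty$. Extend $H\in C^\infty(\Omega)$ with compact support to the normal bundle of a slightly larger open manifold, and put $F(y+\eps z)=\eps H(y,z)$. Then
\[
F=O(\eps),\qquad\nabla F=\nabla_zH+O(\eps),\qquad\ell\|\nabla^2F\|_\infty=O(\ell/\eps)\to0.
\]
By \eqref{eq:weak} and \eqref{eq:test}, $\int a_sP_y^\perp\xi\cdot\nabla_zH\,g\,ds=0$. The field $P_y^\perp\xi$ is a square-integrable gradient on the balls $\Omega_y$, so it is an $L^2$-limit of fields $\nabla_zH$. Therefore $\int a_s|P_y^\perp\xi|^2g=0$. Thus $P_E\xi=\nabla u$ in all cases.

\emph{Step 4: the limit equation.} For $\psi\in C^\infty(\M)$, take $F$ with $F(y+z)=\psi(y)$ near $\M$. Then \eqref{eq:comp}, \eqref{eq:mass}, \eqref{eq:weak} and \eqref{eq:test} give
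\[
\int_\M a\,\nabla u\cdot\nabla\psi=\lambda_i^*\int_\M\theta\,u\,\psi .
\]
So $u=u_i$ is a Neumann eigenfunction of $\mathcal A$. By the De Giorgi--Nash theorem, weak eigenfunctions of a uniformly elliptic divergence-form operator with bounded measurable coefficients are continuous \cite[Chapter~8]{GT}. At the boundary one applies this after reflection. We may therefore take $\psi=u_i$ in \eqref{eq:comp}, which gives $\phi_i-u_i(Y)\to0$ in the empirical $L^r$ norm.

By a diagonal argument this holds for all $i$. By \eqref{eq:mass} the $u_i$ are orthonormal, so $\lambda_i^*\to\infty$. For smooth $\psi$,
\[
\|\psi(Y)\|_n^2-\sum_{i\le N}\langle\psi(Y),\phi_i\rangle_n^2\le C_\psi/\lambda_{N+1,n}.
\]
Letting $n\to\infty$ and then $N\to\infty$ shows that the $u_i$ are complete. Hence $\lambda_i^*=\lambda_i$. Finally, \eqref{eq:weak} with $\psi=u_l$, and H\"older's inequality with exponents $r$ and $r'$, give $\langle D\phi_i,\phi_l\rangle_n\to\int b\,u_l\nabla u_i$.
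\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lego}]
For a $p\times m$ matrix $J'$ put $\Phi(y,J')=\min(1,\|P_y^\perp J'\|/\sigma_d(J'))$, with $\Phi=1$ if $\sigma_d(J')=0$. This function is upper semicontinuous. By the singular value decomposition, $\Phi(Y_j,\widehat J_j)$ bounds both $\alpha_j$ and $\sigma_{d+1}(\widehat J_j)/\sigma_d(\widehat J_j)$.

Work along a subsequence as in the preceding proof. Put $J=(b/\theta)[\nabla u_1,\dots,\nabla u_m]$, and let $J_{m_0}$ be its $L^2(\theta)$-projection onto the span of $u_1,\dots,u_{m_0}$. Theorem~\ref{thm:spec} gives $\|\widehat J-J_{m_0}(Y)\|_n\to0$. The columns of $J$ are tangent, so by \eqref{eq:mass} and upper semicontinuity,
\[
\limsup_n\frac1n\sum_\C\alpha_j\le\int\Phi(y,J_{m_0})\,\theta\le\int\min\Big(1,\frac{2\|J_{m_0}-J\|}{\sigma_d(J)}\Big)\theta ,
\]
where the last integrand is $1$ if $\sigma_d(J)=0$.

By Lemma~\ref{lem:coef}, $\sigma_d(J)^2$ is at least $c$ times the $d$th eigenvalue of $\sum_{\lambda_i<\lambda_{m+1}}\nabla u_i\nabla u_i^T$. This eigenvalue does not depend on the eigenbasis, and it is positive off $\mathcal Z_m$. As the eigenbasis varies, $J$ ranges over a compact subset of $L^2$. So $J_{m_0}\to J$ in $L^2$, uniformly in the eigenbasis. The right side above is thus at most $\int_{\mathcal Z_m}\theta+o(1)$ as $m_0\to\infty$, uniformly over regular sequences. Since $\theta\le f$ and $\alpha_j\le1$, the stated bound follows.

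Suppose $\bigcap_m\mathcal Z_m$ had positive measure. On it, some measurable unit tangent field would be orthogonal to every $\nabla u_i$. The eigenfunctions span a dense subspace of $H^1$, so this field would be orthogonal to the gradients of all coordinate functions. This is impossible. Hence $\int_{\mathcal Z_m}f\to0$.

Now let $a$ and $\theta$ be smooth. Then eigenfunction expansions converge in $C^2$ for functions in the domain of every power of $\mathcal A$. At an interior point, choose $d$ such functions, compactly supported in the interior, with nonzero Jacobian determinant.

At a boundary point, use boundary normal coordinates $(x',t)$. The conditions $\partial_t\mathcal A^jF=0$ at $t=0$ determine the odd $t$-derivatives of $F$ from the even ones, which are free. By Borel's lemma there are admissible functions $F_i=x_i'+O(t^2)$ for $i<d$ and $F_d=t^2/2+O(t^3)$. Their Jacobian determinant has nonzero $t$-derivative at the point.

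In both cases, sufficiently long partial sums have a Jacobian determinant that is nonzero almost everywhere near the point. By compactness, $\mathcal Z_m$ is null for large $m$.

If $w$ and $g$ are constant, all flat models are congruent, so $a$ and $\theta$ are constant. The remaining cases follow from the formulas in the next proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transition}]
The nearest neighbor graph is invariant under dilations. So, for a homogeneous Poisson process of intensity $\iota$ on $E$, the number $\theta_s$ does not depend on $\iota$, and $a_s$ is proportional to $\iota^{-2/\dim E}$. For $h=0$ we have $\iota=kf(y)$ and $\dim E=d$. For $h=\infty$ we have $\iota=kg(s)$ and $\dim E=p$. Thus $\theta\propto f$ in both cases, while $a\propto f^{1-2/d}$ and $a\propto\int g^{1-2/p}dz$, respectively.

For uniform noise, the principal symbols are multiples of $f^{-2/d}|\xi|^2$ and $f^{-2/p}|\xi|^2$. Both operators are self-adjoint in $L^2(f)$. If they had a common eigenbasis, they would commute on smooth functions supported in the interior, and the Poisson bracket of the symbols would vanish. That bracket is a nowhere vanishing multiple of $|\xi|^2\,\xi\cdot\nabla f$, so $f$ would be constant.
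\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Here $h=\infty$, and every flat model is the same homogeneous Poisson process on $\R^p$. Lemma~\ref{lem:geom} holds with $\kappa$ depending on $\mathcal T$, and hence so do the later lemmas, with one change. In case (I) of Lemma~\ref{lem:comp}, the base variable is now the point of $\mathcal T$, and there is no fiber variable. Steps 1 and 2 of the proof of Theorem~\ref{thm:spec} then give \eqref{eq:weak} with $\xi=\nabla u$ on $\mathcal T$. Step 3 is not needed. Step 4 applies with arbitrary $F\in C_c^\infty(\R^p)$.
\end{proof}

\section{Proofs from Section~\ref{sec:local}}\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For $O\in SO(p)$, let $X^O$ be the sample obtained by rotating the $N$ nearest neighbors of $X_j$ about $X_j$ by $O$. This map preserves $X_j$, and hence $Y_j$. It also preserves the indices of these neighbors, and Lebesgue measure on $(\R^p)^n$.

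The moved points lie within $O_{\PP}(\ell)$ of $X_j$, and $\ell=o(\eps)$. The sampling density at $y+\eps z$ is $\eps^{d-p}g(y,z)(1+O(\eps))$, and the distance from $X_j$ to the boundary of the tube, divided by $\ell$, tends to infinity in probability. So the ratio of the joint densities at $X^O$ and at $X$ tends to $1$ in probability. The laws of $X$ and $X^O$ are therefore at total variation distance $o(1)$, uniformly in $O$.

If the rule ignores the graph, its output on $X^O$ is distributed as $O\widehat T_j$. Averaging over Haar measure proves the second claim.

For the first claim, let $\mathcal U_\varrho=\{O:\|O-I\|\le\varrho\}$. We show that, for $O\in\mathcal U_\varrho$, the graphs of $X$ and $X^O$ differ with probability at most $\varpi(\varrho)+o(1)$, where $\varpi(\varrho)\to0$ as $\varrho\to0$.

For large $t$, the moved points lie in $B(X_j,t\ell)$ with high probability. A point $x$ outside $B(X_j,2t\ell)$ can then have a moved point among its $k$ nearest neighbors, before or after the rotation, only if $B(x,|x-X_j|/2)$ holds at most $k$ other points. By (G1) and Chernoff's bound, the expected number of such $x$ is arbitrarily small for large $t$ and $n$. The neighbor lists of the points inside $B(X_j,2t\ell)$ are determined, with high probability, by the order of the distances within a larger ball $B(X_j,t'\ell)$. After rescaling, this configuration converges in law to a finite configuration whose distances are almost surely distinct. A small rotation preserves their order with high probability. This proves the assertion.

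When the two graphs agree, the output on $X^O$ is distributed as $O\widehat T_j$. For any fixed nonzero subspace $T'$, the Haar measure of $\{O:\|P^\perp_yP_{OT'}\|\le\delta\}$ is at most $C\delta$. Averaging over $\mathcal U_\varrho$ gives, uniformly in the rule and in $j$,
\[
\PP(\alpha_j\le\delta)\le\frac{C\delta}{\mathrm{Haar}(\mathcal U_\varrho)}+\varpi(\varrho)+o(1).
\]
Let $n\to\infty$, then $\delta\to0$, then $\varrho\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:raw}]
By \eqref{eq:weak}, along regular sequences $\liminf n^{-1}\sum_\C|D\phi_i|$ is at least the minimum of $\int b|\nabla u|$ over unit eigenfunctions $u$ for $\lambda_i$. This is positive for $i\ge2$. The empirical $r'$th moment of $D\phi_i$ is bounded in probability. So there is $c>0$ such that, for large $n$, the expected fraction of indices $j$ with $X_j\in\C$ and $|D\phi_i(X_j)|\ge c$ is at least $c$.

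The line spanned by $D\phi_i(X_j)$ is a local rule, if we take a uniformly random line when this vector is zero or undefined. By Theorem~\ref{thm:local}, there is $\delta>0$ for which this rule has $\PP(\alpha_j\le\delta)\le c/2$ for large $n$. Hence $|P^\perp_{Y_j}D\phi_i(X_j)|\ge c\delta$ on an expected fraction of at least $c/2$ of the indices.
\end{proof}

\end{document}
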